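\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm,hyperref}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bE}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tO}{\widetilde{O}}

\title{The price of run-length unbiased stopping rules for Monte Carlo methods of martingale difference type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Monte Carlo output is run-length unbiased if it is unbiased given the number of draws. Wu and Kawai obtain this property for sequences of martingale difference type by regenerating the stopping batch, which discards at least half of the draws. We study how much the property has to cost. Let $n_*$ be the ideal sample size for a prescribed mean squared error. Suppose that one step can be regenerated repeatedly, that conditional eighth moments are bounded, and that conditional variances and third moments converge at suitable polynomial rates. We construct an exactly run-length unbiased rule with regret at most $(2|\gamma|+o(1))\sqrt{n_*}$, where $\gamma$ is the limiting skewness. The constant is locally minimax, already for bounded iid inputs. Without regeneration, if the property is required of all sequences of martingale difference type in a compact interval, the local minimax regret at iid inputs is between $1/7$ and $2$ times $\sqrt{(\kappa-1)n_*}$, where $\kappa$ is the kurtosis. Finally, for conditionally normal sequences with arbitrary observable non-increasing variances, again without regeneration, the price is a factor greater than one in the expected run length. The optimal factor is $e/(e-1)$ when the error must have a prescribed normal law independent of the run length.
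\end{abstract}

\section{Introduction}

When a simulation is ended by a sequential stopping rule, its length $N$ carries information on its error. The sample mean and the sample variance have asymptotic correlation $\gamma/\sqrt{\kappa-1}$, where $\gamma$ is the skewness and $\kappa$ the kurtosis. For skewed outputs, the runs that a variance-based rule stops early therefore tend to err in one direction, by an amount comparable to the standard error. This matters whenever runs are selected or weighted by their lengths, as happens under a deadline or on parallel processors \cite{GH}. Ordinary unbiasedness of the output $\widehat\mu$ gives no protection here. What is needed is $\E[\widehat\mu\,|\,N]=\mu$, which we call \emph{run-length unbiasedness}. Its distributional counterpart, independence of output and running time, is known in perfect sampling as interruptibility \cite{Fill}.

The theory of stopping rules has mostly addressed coverage and cost, from \cite{Stein,CR,GW} to the recent \cite{BGY}; see the review \cite{WKreview}. If bias is ignored, the regret relative to the ideal fixed sample size can be kept bounded \cite{CM}. Unconditional unbiasedness can be arranged through predictable weights \cite{BK}, a device also used for inference in adaptive experiments \cite{Hadad}. Bias conditional on the stopping time has been studied for given designs in clinical trials and bandits \cite{FDL,SRR}, and conditioning is known to use up Fisher information \cite{FST,TF}. We are not aware of a result that minimizes the cost over all run-length unbiased rules.

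Wu and Kawai \cite{WK} consider sequences of martingale difference type, $\E[X_k|\F_{k-1}]=\mu$, which are produced by adaptive control variates and adaptive importance sampling. They stop on a batch variance, regenerate the stopping batch, and return the mean of the new batch alone. By their Theorem 3.1, this output is run-length unbiased. However, everything that was used in deciding when to stop is thrown away, and this is at least half of all draws. We ask how much of this loss is necessary. The answer, stated here for absolute precision with ideal sample size $n_*$, has three parts.

\begin{enumerate}
\item If regeneration is available and the conditional moments settle as in Assumption \ref{a2}, regret $(2|\gamma|+o(1))\sqrt{n_*}$ suffices (Theorem \ref{upper}). The rule reuses the batch that determines the run length. No run-length unbiased rule has a smaller constant throughout a neighborhood of a bounded iid model (Theorem \ref{lower}).
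\item Without regeneration, run-length unbiasedness for all sequences of martingale difference type in a compact interval has local minimax regret of exact order $\sqrt{(\kappa-1)n_*}$ at iid inputs, including those with no skewness (Theorem \ref{mart}).
\item If the variances need not settle, the price can be of first order. For conditionally normal sequences with observable non-increasing variances and no regeneration, a prescribed normal error independent of the run length costs exactly the factor $e/(e-1)$ (Theorem \ref{ski}).
\end{enumerate}
The first two parts also cover relative precision, which \cite{WK} leaves outside its framework.

Several ingredients are borrowed. Adding noise to a selection statistic in order to save information comes from selective inference \cite{TT}. Our lower bounds use integration by parts against a prior, as in the van Trees inequality \cite{GL}. The constant $e/(e-1)$ and its randomized strategy belong to the rent-or-buy problem \cite{KMMO}; our contribution there is the reduction of every interruptible rule to that problem.

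Section \ref{s2} gives the assumptions, and Section \ref{s3} defines the regret. The rules and the theorems are in Section \ref{s4}, and Section \ref{s5} evaluates the constants in examples. Open questions follow in Section \ref{s6}. All proofs are deferred to Section \ref{s7}.

\section{Preliminaries}\label{s2}

We work on a probability space with filtration $(\F_k)_{k\ge0}$ and write $\E_k[\cdot]:=\E[\cdot|\F_k]$. We denote by $\|\cdot\|_p$ the $L^p$ norm, by $\Phi$ the standard normal distribution function, and by $[x]_a^b$ the point of $[a,b]$ nearest to $x$.

\begin{assumption}\label{a1}
Each $X_k$ is integrable and $\F_k$-measurable, and $\E_{k-1}[X_k]=\mu$ for an unknown constant $\mu$.
\end{assumption}

This is the model of \cite{WK}, and it is in force throughout. Put $\xi_k:=X_k-\mu$ and $\sigma_k^2:=\E_{k-1}[\xi_k^2]$. The next assumption is used for efficiency only.

\begin{assumption}\label{a2}
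There are constants $\sigma>0$, $\mu_3\in\mathbb{R}$, $C_0<\infty$ and $a\in(0,1/2)$ such that, for all $k$,
\[
\E_{k-1}[\xi_k^8]\le C_0\ \text{a.s.},\qquad \|\sigma_k^2-\sigma^2\|_4\le C_0k^{-1/2-a},\qquad \|\E_{k-1}[\xi_k^3]-\mu_3\|_2\le C_0k^{-a}.
\]
\end{assumption}

None of these constants has to be known. The assumption holds for non-degenerate iid sequences with eight moments. The rates are also natural for adaptive variance reduction: a parameter that approaches a smooth minimum of the variance at rate $k^{-1/2}$ leaves an excess variance of order $k^{-1}$.

A \emph{rule} draws observations one at a time and returns an output $\widehat\mu$ after an almost surely finite number $N$ of draws. Its decisions and output are measurable functions of the draws made so far and of an independent random seed. A rule \emph{with regeneration} may also, after step $k$, draw copies $X^\star_1,X^\star_2,\dots$ of the next step. Given $\F_k$, these are iid with the conditional law of $X_{k+1}$ and independent of $\F_\infty$. They count towards $N$. In adaptive variance reduction, this just means holding the parameter fixed for one batch. For iid inputs, regenerated draws are simply further iid draws.

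\section{Problem formulation}\label{s3}

\begin{definition}
A rule is run-length unbiased for a sequence if $\E|\widehat\mu|<\infty$ and $\E[\widehat\mu\,|\,N]=\mu$ almost surely.
\end{definition}

Equivalently, $\E[(\widehat\mu-\mu)\one(N\le j)]=0$ for every deadline $j$. Independent runs of such a rule can be averaged without bias using any weights determined by their lengths.

Let $\psi$ be a $C^2$ function on an open set $\mathcal O\subset\mathbb{R}\times(0,\infty)$, with partial derivatives $\psi_1,\psi_2$, and let $n$ be a large parameter. For a sequence with mean $\mu$ and limiting variance $\sigma^2$, the ideal sample size and the regret are
\begin{equation}\label{regret}
n_*:=n\,e^{\psi(\mu,\sigma^2)},\qquad
R_n:=\big(\E[N]-n_*\big)+n_*\left(\frac{\E[(\widehat\mu-\mu)^2]}{\sigma^2/n_*}-1\right).
\end{equation}
The first term counts excess draws, and the second converts any shortfall in precision into draws. When $e^\psi$ is a power of $\sigma$, this is the regret of \cite{CM}. We use the mean squared error because coverage alone cannot put a price on bias, which can be offset on an event of tiny probability.

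For precision $\epsilon$ and error probability $\delta$, take $n=(\Phi^{-1}(1-\delta/2)/\epsilon)^2$. Absolute precision corresponds to $\psi=\log\sigma^2$, and relative precision to $\psi=\log(\sigma^2/\mu^2)$ with $\mu\neq0$. With the derivatives evaluated at $(\mu,\sigma^2)$, define
\[
\dot\psi(x):=\psi_1\cdot(x-\mu)+\psi_2\cdot\big((x-\mu)^2-\sigma^2\big),\qquad
\Gamma:=\frac{\psi_1\sigma^2+\psi_2\mu_3}{\sigma}.
\]
For iid inputs, put also $\Lambda^2:={\rm Var}(\dot\psi(X_1))$. Then $\Gamma={\rm Cov}(\dot\psi(X_1),X_1)/\sigma$, so $|\Gamma|\le\Lambda$. Absolute precision gives $\Gamma=\gamma$ and $\Lambda=\sqrt{\kappa-1}$. Relative precision gives $\Gamma=\gamma-2\sigma/\mu$.

A fixed sample size has negligible regret at any law for which it happens to be right, so optimality has to be judged over neighborhoods. Fix a compact interval $I$ and a law $P$ on $I$ whose mean and variance lie in $\mathcal O$. Define
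\begin{equation}\label{minimax}
r(P):=\inf_{\mathcal U}\ \liminf_{n\to\infty}\ \inf_{\rm rules}\ \sup_{Q\in\mathcal U}\frac{R_n(Q)}{\sqrt{n_*(Q)}}.
\end{equation}
Here $\mathcal U$ ranges over small total variation neighborhoods of $P$ among laws on $I$, and $R_n(Q)$ is the regret for iid inputs with law $Q$. The rules do not regenerate, and they must be run-length unbiased for every $I$-valued sequence satisfying Assumption \ref{a1}. We write $r^\star(P)$ for the same quantity when regeneration is allowed.

\section{The stopping rules}\label{s4}

\subsection{The optimal rule with regeneration}

Algorithm \ref{alg} uses three batches. A short pilot sets the tuning. A regenerated batch, blurred by normal noise, determines the run length. The original sequence then supplies the remaining draws. The regenerated batch enters the output with weights that cancel its influence on the run length.

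\begin{algorithm}[ht]
\caption{A run-length unbiased rule that reuses the deciding batch}\label{alg}
\KwIn{$n\ge3$ and $\psi$. Put $\ell=\log n$, $m_0=\lceil\sqrt n/\ell\rceil$, $m=\lceil\ell\sqrt n\rceil$ and $b=n^{1/8}$.}
\textbf{1.} Compute the empirical mean $\tilde\mu$, variance $\tilde v$ and third central moment $\tilde\mu_3$ of $X_1,\dots,X_{m_0}$. Let $\tilde\psi$, $\tilde g$ and $\tilde\Gamma$ be the resulting plug-in versions of $\psi$, $\dot\psi$ and $\Gamma$, all set to zero if $(\tilde\mu,\tilde v)\notin\mathcal O$. Put
\[
g=[\tilde g]_{-b}^{b},\qquad d=\min\{|\tilde\Gamma|e^{-\tilde\psi/2}+1/\ell,\ \ell\},\qquad \zeta=d^{1/2}n^{-1/4}.
\]
\textbf{2.} Regenerate $m$ copies $X^\star_1,\dots,X^\star_m$ of step $m_0+1$, and draw an independent $Z\sim\mathcal N(0,1)$. Put
\[
Y=\tilde\psi+\frac1m\sum_{i=1}^m g(X_i^\star)+\zeta Z,\qquad K=\Big\lceil n\,[e^Y]_{1/\ell}^{\ell}\Big\rceil .
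\]
\textbf{3.} Let $\bar X$ be the mean of $X_{m_0+1},\dots,X_{m_0+K}$. Put $t_i=g(X_i^\star)/(m\zeta)$ and $w_i=\exp(-t_iZ-t_i^2/2)$.

\KwOut{$N=m_0+m+K$ and $\displaystyle\widehat\mu=\bar X+\frac1{m+K}\sum_{i=1}^m w_i(X_i^\star-\bar X)$.}
\end{algorithm}

\begin{theorem}\label{upper}
(i) Under Assumption \ref{a1} alone, Algorithm \ref{alg} is run-length unbiased for every $n\ge3$.

\noindent In (ii) and (iii), suppose also that Assumption \ref{a2} holds with $(\mu,\sigma^2)\in\mathcal O$, and let $n\to\infty$.

\noindent (ii) We have $R_n\le(2|\Gamma|+o(1))\sqrt{n_*}$. The $o(1)$ is uniform over sequences with common $C_0$ and $a$ and with $(\mu,\sigma^2)$ in a compact subset of $\mathcal O$.

\noindent (iii) If $B_n$ are sets with $\liminf_n\PP(N\in B_n)>0$, then the law of $\sqrt{n_*}(\widehat\mu-\mu)/\sigma$ given $\{N\in B_n\}$ converges weakly to $\mathcal N(0,1)$.
\end{theorem}

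By Part (iii), the error probability at precision $\epsilon$ tends to $\delta$, even among the runs that meet a deadline, provided that a non-vanishing fraction do. The constant in Part (ii) is optimal.

\begin{theorem}\label{lower}
For every $P$ as in \eqref{minimax}, we have $r^\star(P)=2|\Gamma|$. The lower bound remains valid if the rules are required to be run-length unbiased only for iid inputs with law in $\mathcal U$.
\end{theorem}

Informally, the constant arises as follows. If $N$ follows $n_*$ with relative standard deviation $\zeta$, the mismatch costs $n_*\zeta^2$ draws. At the same time, $N$ reveals as much about $\mu$ as $\Gamma^2/\zeta^2$ draws would, and a run-length unbiased output cannot use that information. The sum is at least $2|\Gamma|\sqrt{n_*}$. The proof makes no assumption on the law of $N$. If the mean squared error is constrained to be at most $\sigma^2/n_*$, the lower bound applies directly to $\E[N]-n_*$.

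\subsection{Rules without regeneration}

The weights in Algorithm \ref{alg} rely on conditional independence within one batch. When this cannot be arranged, the whole variability of $\dot\psi$ has to be paid for, including the part uncorrelated with the observations.

\begin{theorem}\label{mart}
For every $P$ as in \eqref{minimax}, we have $\max\{2|\Gamma|,\Lambda/7\}\le r(P)\le2\Lambda$.
\end{theorem}

The upper bound comes from the familiar device of discarding a pilot sample. Without regeneration, that device is thus optimal up to a universal constant. With regeneration, it loses the factor $\Lambda/|\Gamma|$, which can be infinite.

\subsection{Variances that need not settle}

So far the run length could be predicted at an early stage. We now let the variance reduction progress unpredictably, in an idealized version of the conditional variance setting of \cite{WK}.

\begin{assumption}\label{a3}
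Given $\F_{k-1}$, the variable $X_k$ is $\mathcal N(\mu,\sigma_k^2)$, where $\sigma_1$ is a constant and $\sigma_1\ge\sigma_2\ge\dots\ge0$. The rule sees $\sigma_k$ before deciding whether to draw $X_k$, and it does not regenerate.
\end{assumption}

Fix a target standard deviation $s>0$. Put $h_k:=\min\{1,s^2/\sigma_k^2\}$, $H_k:=h_1+\dots+h_k$ and $\tau:=\min\{k:H_k\ge1\}$. The benchmark $\tau$ is the time at which inverse-variance weighting, with the last weight truncated, gives an unbiased output of variance at most $s^2$; compare \cite{BK}.

The \emph{cost factor} of a rule is the infimum of the constants $c$ for which some $c'$ satisfies $\E[N]\le c\,\E[\tau]+c'$ for all sequences under Assumption \ref{a3}. We call the rule \emph{interruptible} if, for all these sequences, $\widehat\mu-\mu$ is $\mathcal N(0,s^2)$ and independent of $N$.

Draw $\Theta$ with density $e^x/(e-1)$ on $[0,1]$ and standard normal variables $Z_k$, independently of each other and of the sequence. Put
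\begin{equation}\label{skirule}
J:=\min\{k\ge1:H_k\ge\Theta\},\quad K:=\lceil1/h_J\rceil,\quad
\widehat\mu:=\frac1K\sum_{k=J}^{J+K-1}\Big(X_k+\sqrt{Ks^2-\sigma_k^2}\,Z_k\Big),
\end{equation}
so that $N=J+K-1$.

\begin{theorem}\label{ski}
Consider the class of sequences and rules in Assumption \ref{a3}.

\noindent (i) The rule \eqref{skirule} is interruptible and satisfies $\E[N]\le\frac e{e-1}\E[\tau]+1$.

\noindent (ii) Every interruptible rule has cost factor at least $e/(e-1)$.

\noindent (iii) Every rule that is run-length unbiased with mean squared error at most $s^2$, throughout the class, has cost factor greater than $1.003$.
\end{theorem}

Like the scheme of \cite{WK}, the rule \eqref{skirule} discards its past and commits to a fresh batch. Part (ii) shows that this is optimal for interruptibility, once the time of commitment is suitably randomized. Part (iii), whose constant is not optimized, shows that a first-order loss remains without exact normality.

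\section{Illustrations}\label{s5}

The following values are exact evaluations of the asymptotic constants; no simulation is involved.

\subsection{Adaptive control variates}

The control variate example of \cite{WK} is $X_k=U_k^2/2+\theta_{k-1}(U_k-1/2)$, with $U_k$ iid uniform on $(0,1)$. Let $\theta_k$ be the empirical estimate of the optimal value $-1/2$ from the first $k$ draws, projected onto $[-1,0]$. The sequence is bounded, $\sigma_k^2=1/720+(\theta_{k-1}+1/2)^2/12$, and the conditional third moment is Lipschitz in $\theta_{k-1}$. Since $\|\theta_k+1/2\|_8=O(k^{-1/2})$, Assumption \ref{a2} holds.

The limiting law is an increasing affine image of that of $(2U_1-1)^2$, so $\gamma=2\sqrt5/7$. The leading term in Theorem \ref{upper} (ii) is therefore about $1.28\sqrt{n_*}$. In comparison, the batch boundaries $t^5$ used in \cite{WK} require of order $n_*^{5/4}$ draws before a batch of size $n_*$ is reached.

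\subsection{Relative precision}

For Bernoulli inputs with mean $p\in(0,1)$ and target relative standard deviation $s$, we have $n_*=(1-p)/(ps^2)$ and $\Gamma=-1/\sqrt{p(1-p)}$. The local minimax regret is asymptotically $2/(ps)$. Here $\Lambda=|\Gamma|$, so regeneration does not help. For gamma inputs, $\Gamma=0$, and Algorithm \ref{alg} has regret $o(\sqrt{n_*})$.

\section{Concluding remarks}\label{s6}

When the adaptation settles as in Assumption \ref{a2} and can be paused, run-length unbiasedness costs a second-order term whose sharp constant is $2|\Gamma|$. When it cannot be paused, the order is governed by $\Lambda$, and when the variances do not settle, a constant factor can be lost.

Two constants remain undetermined: the value of $r(P)$ when $|\Gamma|<\Lambda$, and the best factor in Theorem \ref{ski} (iii). Also, the unbiasedness of Algorithm \ref{alg} is exact, but its precision is controlled only asymptotically, and its tuning was chosen for ease of proof. A version with a finite-sample precision guarantee and the same constant would be useful. So would a treatment of draws with unequal computing times.

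\section{Proofs}\label{s7}

We write $\eta:=\widehat\mu-\mu$. We use Burkholder's inequality in the form $\|\sum_k d_k\|_p^2\le C_p\sum_k\|d_k\|_p^2$, valid for martingale differences and $p\ge2$ \cite{HH}.

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{upper}]
Put $\xi_i^\star:=X_i^\star-\mu$, $M:=m+K$, $A:=\sum_iw_i\xi_i^\star$ and $U:=\sum_i(1-w_i)$. Then
\begin{equation}\label{decomp}
M\eta=A+(K+U)(\bar X-\mu).
\end{equation}
Let $\mathcal G$ be generated by $\F_{m_0}$, the regenerated batch and $Z$. Given $\mathcal G$, the variables $\xi_k$ with $k>m_0$ are still martingale differences, with the same conditional variances.

(i) The output is integrable because $K$ is bounded and each $w_i$ integrates to one over $Z$. Let $\phi$ be bounded and write $\phi(N)/M=\varphi(Y)$. By \eqref{decomp}, $\E[\eta\phi(N)]=\sum_i\E[w_i\xi_i^\star\varphi(Y)]$. The identity $\E[e^{-tZ-t^2/2}F(Z)]=\E[F(Z-t)]$ gives
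\[
\E[w_i\xi_i^\star\varphi(Y)]=\E\big[\xi_i^\star\,\varphi\big(Y-g(X_i^\star)/m\big)\big].
\]
The argument of $\varphi$ does not involve $X_i^\star$. Conditioning on $\F_{m_0}$, $Z$ and the other copies shows that this expectation is zero.

(ii) The notation $\tO$ hides powers of $\ell$. The constants $C,c>0$ depend only on $\psi$, $C_0$, $a$ and the compact set. We write $\psi$ for $\psi(\mu,\sigma^2)$, and $\E^\star$ for expectation over one regenerated draw given $\F_{m_0}$.

\emph{Step 1: the pilot.} Put $\Delta:=|\tilde\mu-\mu|+|\tilde v-\sigma^2|$. Burkholder's inequality and Assumption \ref{a2} give $\|\Delta\|_4\le Cm_0^{-1/2}$ and $\|\tilde\mu_3-\mu_3\|_2\le Cm_0^{-a}$. Let $\mathcal E:=\{\Delta\le c\}$, with $c$ so small that $(\tilde\mu,\tilde v)$ stays in a compact subset of $\mathcal O$ on $\mathcal E$. Then $\PP(\mathcal E^c)=\tO(1/n)$. On $\mathcal E$ we have $|\tilde g(x)|\le C(1+(x-\mu)^2)$, and hence
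\[
\E^\star[\tilde g^4]\le C,\qquad \E^\star|\tilde g-g|\le Cb^{-3},\qquad \E^\star|(\tilde g-g)\xi^\star|\le C/b .
\]
With $\tilde\psi_1,\tilde\psi_2$ the derivatives at $(\tilde\mu,\tilde v)$, direct calculation gives
\begin{align}
\E^\star[\tilde g]&=\tilde\psi_1\cdot(\mu-\tilde\mu)+\tilde\psi_2\cdot\big(\sigma^2_{m_0+1}+(\mu-\tilde\mu)^2-\tilde v\big),\label{gmean}\\
\E^\star[\tilde g\xi^\star]&=\tilde\psi_1\sigma^2_{m_0+1}+\tilde\psi_2\cdot\big(\E_{m_0}[\xi^3_{m_0+1}]+2(\mu-\tilde\mu)\sigma^2_{m_0+1}\big).\nonumber
\end{align}
Put $\beta:=\E^\star[g\xi^\star]/\sigma$. It follows that $\beta-\Gamma$ and $\tilde\Gamma e^{-\tilde\psi/2}-\Gamma e^{-\psi/2}$ are $O(n^{-c})$ in $L^2$ on $\mathcal E$. So, outside an event of probability $\tO(n^{-c})$,
\[
|\beta|\le e^{\psi/2}d\le|\Gamma|+C/\ell .
\]
We always have $1/\ell\le d\le\ell$ and $|\beta|\le Cb$, while $|\beta|\le C$ on $\mathcal E$. The exceptional events are therefore negligible in
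\begin{equation}\label{tuning}
\E\big[n_*\zeta^2+\beta^2/\zeta^2\big]=\sqrt{n_*}\,\E\Big[e^{\psi/2}d+\frac{\beta^2}{e^{\psi/2}d}\Big]\le(2|\Gamma|+o(1))\sqrt{n_*}.
\end{equation}

\emph{Step 2: the run length.} Put $\Xi:=Y-\psi-\zeta Z$, which is independent of $Z$. By \eqref{gmean} and Taylor's formula, on $\mathcal E$,
\[
|\tilde\psi+\E^\star[g]-\psi|\le C\big(\Delta^2+|\sigma^2_{m_0+1}-\sigma^2|+b^{-3}\big).
\]
Adding the sampling error of the regenerated batch, we obtain
\[
\E[\Xi^2;\mathcal E]\le C\big(m^{-1}+m_0^{-2}+m_0^{-1-2a}+b^{-6}\big)=o(n^{-1/2}),\qquad \E[\Xi^4;\mathcal E]=\tO(1/n).
\]
Hence $\mathcal E\cap\{|Y-\psi|\le1/\ell\}$ has probability $1-\tO(1/n)$. On this event, for large $n$,
\[
M/n_*-1=(1+O(1/\ell))(Y-\psi)+O(m/n).
\]
Both $M/n_*$ and $n_*/M$ are always at most $C\ell$. Since $n_*\E[\zeta^2]=O(\sqrt n)$ by \eqref{tuning}, we conclude that
\begin{equation}\label{track}
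\E\Big[\frac{(M-n_*)^2}{M}\Big]\le n_*\E[\zeta^2]+o(\sqrt n),\qquad \Big\|\frac{n_*^2}{M^2}-1\Big\|_2=\tO(n^{-1/4}).
\end{equation}

\emph{Step 3: the weights.} We have $|t_i|\le n^{-1/8}$, so $|w_i-1|\le C|t_i|e^{2|Z|}$ and $\|U\|_4=\tO(n^{3/8})$. Bounding $g^2$ by $b^2$ gives $\E[(g\xi^\star)^4]\le Cb^2+Cb^4\PP(\mathcal E^c)\le Cb^2$. Thus
\begin{equation}\label{A4}
\|A\|_4\le C\sqrt m+Cm\|t_1\xi_1^\star\|_4=\tO(n^{5/16}).
\end{equation}
Integrating $w_iw_j$ over $Z$ gives $e^{t_it_j}$, so
\[
\E[A^2]=m\,\E[e^{t_1^2}(\xi_1^\star)^2]+m(m-1)\,\E[e^{t_1t_2}\xi_1^\star\xi_2^\star].
\]
The first term is $m\sigma^2+\tO(n^{1/4})$. In the second, use conditional independence, $\E^\star[\xi^\star]=0$, and $|e^x-1-x|\le x^2$ for $|x|\le1$. As $m^2\zeta^4\ge1$, that term is at most
\[
\sigma^2\E[\beta^2/\zeta^2]+\E\big[(\E^\star[g^2|\xi^\star|])^2\big]\le\sigma^2\E[\beta^2/\zeta^2]+C+Cb^4\PP(\mathcal E^c).
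\]
Consequently,
\begin{equation}\label{A2}
\E[A^2/\sigma^2-m]\le\E[\beta^2/\zeta^2]+o(\sqrt n).
\end{equation}

\emph{Step 4: the regret.} By \eqref{decomp}, $M^2\E[\eta^2|\mathcal G]=A^2+(1+U/K)^2V$, where $V:=\sum_{k=m_0+1}^{m_0+K}\E_{m_0}[\sigma_k^2]$. Since $K\le n\ell+1$, Assumption \ref{a2} gives $\|V-K\sigma^2\|_2=\tO(n^{1/2-a})$. Therefore $(1+U/K)^2V-K\sigma^2$ is $\tO(n^{1/2-a}+n^{3/8})$ in $L^1$. Substitution in \eqref{regret} yields
\[
R_n=m_0+\E\Big[\frac{(M-n_*)^2}M\Big]+\E\Big[\frac{n_*^2}{M^2}\Big(\frac{A^2}{\sigma^2}-m\Big)\Big]+o(\sqrt n).
\]
By \eqref{track}, \eqref{A4} and the Cauchy--Schwarz inequality, replacing $n_*^2/M^2$ by one changes this by $\tO(n^{3/8})$. Now \eqref{track}, \eqref{A2} and \eqref{tuning} prove (ii).

(iii) The estimates above give $K/n_*\to1$, $M/n_*\to1$, $U/K\to0$ and $A/\sqrt n\to0$ in probability. Since $K$ is $\mathcal G$-measurable and $\sigma_k^2\le C$, \eqref{decomp} gives
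\[
\sqrt{n_*}\,\eta=n_*^{-1/2}\sum_{k=m_0+1}^{m_0+\lceil n_*\rceil}\xi_k+o_{\PP}(1).
\]
Conditioning on $\{N\in B_n\}\in\mathcal G$ preserves both the martingale property and convergence in probability. The conditional variances of the normalized summands add up to $\sigma^2+o_{\PP}(1)$, and their conditional fourth moments add up to $O(1/n)$. The martingale central limit theorem \cite[Corollary 3.1]{HH} applies.
\end{proof}

\subsection{The local minimax bounds}

Rescale so that $P$ has variance one, and let $\mu_0$ be its mean. Put $\rho:=(\Lambda^2-\Gamma^2)^{1/2}$ and write $\dot\psi(x)=\Gamma\cdot(x-\mu_0)+\rho h(x)$ under $P$. If $\rho>0$, then $h$ is bounded, centered, of unit variance and uncorrelated with $x$. If $\rho=0$, take $h=0$.

Let $P_{\theta,\mu}$ be the exponential tilt of $(1+\theta h)P$ that has mean $\mu$. By the implicit function theorem, its density is smooth in $(\theta,\mu)$ near $(0,\mu_0)$. We now write $\sigma^2$ and $n_*$ for the variance and ideal sample size of $P_{\theta,\mu}$. At $(0,\mu_0)$,
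\begin{equation}\label{derivs}
\partial_\mu\log n_*=\Gamma,\qquad\partial_\theta\log n_*=\rho .
\end{equation}

Put $q:=n_*(P)^{1/4}$ and let $\theta=\theta_n\to0$. Give $\mu$ the prior density $p(\mu):=q^{1/2}p_0(q^{1/2}(\mu-\mu_0))$, where $p_0$ is a smooth density with compact support. Write $\E_\mu$ for expectation under iid sampling from $P_{\theta,\mu}$, and $\bE:=\int p(\mu)\E_\mu\,d\mu$. All these laws eventually lie in any given $\mathcal U$. Uniformly on the support of $p$, we have $\sigma^2\to1$ and $n_*/q^4\to1$.

Take rules that are run-length unbiased for these laws. In proving a lower bound we may pass to a subsequence and assume that their regrets are uniformly $O(q^2)$. Then $\E_\mu[N]$ and $\E_\mu[\eta^2]$ are bounded in $\mu$. Define
\[
S:=\sum_{k\le N}(X_k-\mu),\qquad D:=n_*\eta-S,\qquad u:=\frac{N-n_*}{q^3},\qquad f(x):=L\tanh(x/L),
\]
where $L>0$ is fixed. By \eqref{derivs}, $\partial_\mu u=-q(\Gamma+o(1))$, and $\partial_\mu^2u=O(q)$. Wald's identity gives $\E_\mu[S^2]=\sigma^2\E_\mu[N]$.

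The likelihood of the stopped sample has logarithmic derivative $S/\sigma^2$ in $\mu$. Let $G$ be a function of $\mu$, the seed and the stopped sample that is Lipschitz in $\mu$. Integration by parts in $\mu$ and Fubini's theorem give
\begin{equation}\label{ibp}
\bE[SG]=-\int\E_\mu\big[\partial_\mu(p\sigma^2G)\big]\,d\mu,
\end{equation}
provided that both integrals converge absolutely. In each use below, this follows from the moment bounds just noted.

Let $\alpha=\alpha(N,\mu)$ be bounded, with two bounded derivatives in $\mu$. Taking $G=\eta\alpha$ and using run-length unbiasedness, we obtain the first identity below. Taking $G=S\alpha$, using $\partial_\mu S=-N$ and integrating by parts once more, we obtain the second:
\begin{equation}\label{ids}
\bE[\eta S\alpha]=\bE[\sigma^2\alpha],\qquad
\bE[S^2\alpha]=\bE[\sigma^2N\alpha]+\int\E_\mu\big[\partial_\mu\big(\sigma^2\partial_\mu(p\sigma^2\alpha)\big)\big]d\mu .
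\end{equation}

\begin{lemma}\label{lem}
We have $\int R_n(P_{\theta,\mu})p(\mu)\,d\mu=\bE[D^2/\sigma^2]$. Moreover, with $f=f(u)$, every square integrable $W$ satisfies
\begin{equation}\label{key}
\bE[D^2]\ge q^2\,\bE\Big[f^2+\frac{2f^4}{3L^2}\Big]+2\bE[DW]-\bE[W^2]+\frac2q\bE[SfW]-o(q^2).
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, expand $D^2$ and use Wald's identity and \eqref{ids} with $\alpha=n_*/\sigma^2$.

Next put $T:=-Sf/q$. For $\alpha=f$ and $\alpha=f^2$, the last integral in \eqref{ids} is $O(q^2)$. Therefore
\[
\bE[DT]=q^2\,\bE[\sigma^2uf]+O(q),\qquad
\bE[T^2]=q^2\,\bE\Big[\sigma^2\Big(\frac{n_*}{q^4}+\frac uq\Big)f^2\Big]+O(1).
\]
We have $uf^2\le Luf$. The series of the inverse hyperbolic tangent gives $uf\ge f^2+f^4/(3L^2)$. Hence
\[
2\bE[DT]-\bE[T^2]\ge q^2\,\bE[f^2+2f^4/(3L^2)]-o(q^2).
\]
Now use $D^2\ge2D(T+W)-(T+W)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
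The upper bound follows from Theorem \ref{upper} and the continuity of $\Gamma$ in the law.

For the lower bound, take $\theta=0$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma\Gamma=|\Gamma|$, and let $W:=-\varsigma qf$. Run-length unbiasedness gives $\bE[n_*\eta W]=0$. By \eqref{ibp} and $f'=1-f^2/L^2$,
\[
\bE[DW]=\varsigma q\,\bE[Sf]=q^2|\Gamma|\,\bE[1-f^2/L^2]+o(q^2),\qquad\bE[SfW]=O(q^2).
\]
Also $\bE[W^2]=q^2\bE[f^2]$. Thus \eqref{key} yields
\[
q^{-2}\bE[D^2]\ge2|\Gamma|+\frac2{L^2}\bE\Big[\frac{f^4}3-|\Gamma|f^2\Big]-o(1)\ge2|\Gamma|-\frac{3\Gamma^2}{2L^2}-o(1).
\]
By Lemma \ref{lem}, the same bound holds for the average regret divided by $q^2$, and so for the largest regret. Let $n\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mart}]
\emph{Upper bound.} Fix $\lambda>0$ and put $m:=\lceil\lambda q^2\rceil$. Compute $\tilde\psi$ from the first $m$ draws, and return the mean of the next $K:=\lceil n[e^{\tilde\psi}]_{1/\ell}^\ell\rceil$ draws. This rule is run-length unbiased by the tower property. For iid inputs with law $Q$, its regret is $m+\E[(K-n_*)^2/K]$. By Hoeffding's inequality, the pilot moments are within $1/\ell$ of the true ones except with probability $o(n^{-2})$. A Taylor expansion then shows that the regret is $m+(\Lambda(Q)^2+o(1))n_*(Q)/m$, uniformly on a small $\mathcal U$. Shrinking $\mathcal U$ gives $r(P)\le\lambda+\Lambda^2/\lambda$, and we optimize over $\lambda$.

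\emph{Lower bound.} Theorem \ref{lower} gives $r(P)\ge2|\Gamma|$. So we may assume $|\Gamma|<\Lambda/14$, and then $\rho>0.99\Lambda$. Put $\lambda:=2\rho/\pi$, $m:=\lceil\lambda q^2\rceil$ and $S_m:=\sum_{k\le m}(X_k-\mu)$. We use the two families $P^\pm:=P_{\pm1/\sqrt m,\,\mu}$, with ideal sample sizes $n_\pm$. The expectation $\bE$ now also averages over the sign, and \eqref{key} remains valid. Let $\chi_\pm$ be the minimum of one and the likelihood ratio of $P^\mp$ to $P^\pm$ for $X_1,\dots,X_m$. Define
\[
\phi:=\one(N\ge m)\sin\Big(\frac{N-(n_++n_-)/2}{q^3\sqrt\lambda}\Big),\qquad W:=\mp\frac{q^4}{n_\pm}\chi_\pm\phi\,S_m\quad\text{under }P^\pm .
\]

We first show that $\bE[n_*\eta W]=0$. Fix $\mu$. Let $G_\pm(x)$ be the expectation of $\eta\phi$ when the first $m$ terms equal $x$ and the rest are iid $P^\pm$. For a Borel set $B\subset I^m$, consider the sequence that starts with $m$ iid draws from $P^+$, and continues with $P^-$ if these fall in $B$ and with $P^+$ otherwise. It satisfies Assumption \ref{a1}, so $\eta\phi$ has mean zero under it. Comparison with $B=\emptyset$ shows that $G_+=G_-$ almost everywhere. Both $\chi_\pm(P^\pm)^{\otimes m}$ equal the minimum of the two product measures. Hence $\eta\phi\chi_\pm S_m$ has the same expectation for both signs, which proves the claim.

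It follows that $\bE[DW]=-\bE[SW]$, which we evaluate by \eqref{ibp}. We have
\[
\partial_\mu S_m=-m,\qquad|\partial_\mu\phi|\le\frac{q(|\Gamma|+o(1))}{\sqrt\lambda},\qquad|\partial_\mu\chi_\pm|\le\frac{C|S_m|}{\sqrt m}.
\]
The last bound holds because the variances of $P^+$ and $P^-$ differ by $O(m^{-1/2})$. The derivatives of $\chi_\pm$ and of $p\sigma^2q^4/n_\pm$ contribute $o(q^2)$. Therefore
\begin{gather*}
q^{-2}\bE[DW]\ge\lambda\,\bE[\pm\chi_\pm\phi]-|\Gamma|\,\bE\big[\chi_\pm|S_m|/\sqrt m\big]-o(1),\\
q^{-2}\bE[W^2]\le\lambda\,\bE[\chi_\pm S_m^2/m]+o(1),\qquad\bE[SfW]=O(q^2).
\end{gather*}

By \eqref{derivs}, $(n_+-n_-)/(2q^3\sqrt\lambda)\to\rho/\lambda=\pi/2$. So $\pm\phi=\cos(u/\sqrt\lambda)+o(1)$ on $\{N\ge m\}$, while $|u|\to\infty$ uniformly on $\{N<m\}$. In both cases
\[
2\lambda(1\mp\phi)\le\min\{u^2,4\lambda\}+o(1)\le f^2+\varepsilon_L+o(1),
\]
where $\varepsilon_L\to0$ as $L\to\infty$. As $0\le\chi_\pm\le1$, \eqref{key} gives
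\[
q^{-2}\bE[D^2]\ge\bE\Big[\chi_\pm\Big(2\lambda-\lambda\frac{S_m^2}m-2|\Gamma|\frac{|S_m|}{\sqrt m}\Big)\Big]-\varepsilon_L-o(1).
\]

Finally, the log-likelihood ratio of $P^\mp$ to $P^\pm$ for one draw is $\mp2(h+o(1))/\sqrt m$, uniformly. Its exponential has mean one under $P^\pm$, so its own mean is $-(2+o(1))/m$. By the Lindeberg theorem, $(S_m/\sqrt m,\chi_\pm)$ converges in law to $(Z_1,\min\{1,e^{2Z_2-2}\})$ along any sequence $\mu\to\mu_0$, with $Z_1,Z_2$ independent standard normal. The second coordinate has mean $2\Phi(-1)$, and $S_m^2/m$ is bounded in $L^2$. Letting $n\to\infty$ and then $L\to\infty$, we get
\[
r(P)\ge2\Phi(-1)\big(\lambda-2\sqrt{2/\pi}\,|\Gamma|\big)\ge0.2\rho-0.51|\Gamma|\ge\Lambda/7.\qedhere
\]
\end{proof}

\subsection{The cost factor}

\begin{proof}[Proof of Theorem \ref{ski}]
(i) The pair $(J,K)$ is known before $X_J$ is drawn, and $Ks^2\ge\sigma_J^2\ge\sigma_k^2$ for $k\ge J$. Given the information at that time, the summands in \eqref{skirule} are iid $\mathcal N(\mu,Ks^2)$. So the rule is interruptible.

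Let $F(x):=(e^x-1)/(e-1)$ and $x_k:=\min\{H_k,1\}$. Given $\F_\infty$, the event $\{J>k\}$ has probability $1-F(x_k)$. By convexity, $\{J=k\}$ has probability at most $h_kF'(x_k)$. Since $J\le\tau$,
\[
\E[N|\F_\infty]\le1+\sum_{k=1}^\tau\big(1-F(x_k)+F'(x_k)\big)=1+\frac e{e-1}\tau .
\]

For the lower bounds, let $n$ be a large integer and choose units in which $s^2=1/n$. Let $\PP^{(m)}$ be the model with $\sigma_k=1$ for $k\le m$ and $\sigma_k=0$ afterwards, where $0\le m\le\infty$. In this model $\tau=\min\{m+1,n\}$.

For a Borel set $B\subset\mathbb{R}^m$, write $B$ also for the event $\{(X_1,\dots,X_m)\in B\}$. The model that keeps $\sigma_k=1$ on $B$, and drops to zero after step $m$ off $B$, satisfies Assumption \ref{a3}. Suppose that a function $G(\eta,N)$ has mean zero in every model. Comparing this mixed model with $\PP^{(m)}$ gives
\begin{equation}\label{switch}
\E^{(\infty)}[G;B]=\E^{(m)}[G;B].
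\end{equation}

(ii) Take $\mu=0$ and put $\Psi(y):=1-\Phi(y\sqrt n)$. We claim that, for bounded $B$ and $m\le j<m+n$,
\begin{equation}\label{tail}
\PP^{(\infty)}(B,\,N=j,\,\widehat\mu>y)=o(\Psi(y)),\qquad y\to\infty .
\end{equation}
Let $S_j:=X_1+\dots+X_j$ and fix $z>0$. The likelihood ratio of mean $0$ to mean $-1$ for $j$ draws is $e^{S_j+j/2}$. Under mean $-1$, the event $\{\widehat\mu>y\}$ has probability $\Psi(y+1)\le e^{-ny}\Psi(y)$. Hence
\[
\PP^{(\infty)}(N=j,\,\widehat\mu>y,\,S_j\le ny-z)\le e^{j/2-z}\Psi(y).
\]
On $B\cap\{S_j>ny-z\}$, the centered normal variable $S_j-S_m$ exceeds $ny-O(1)$. Its variance is $j-m<n$, so this event has probability $o(\Psi(y))$. As $z$ is arbitrary, \eqref{tail} follows.

For $m=0$, the left side of \eqref{tail} equals $\PP^{(\infty)}(N=j)\Psi(y)$. Hence $N\ge n$ almost surely under $\PP^{(\infty)}$. For general $m$, apply \eqref{switch} to $G=\one(N=j)(\one(\eta>y)-\Psi(y))$, divide by $\Psi(y)$, and use \eqref{tail}. This gives $\PP^{(m)}(B,N=j)\ge\PP^{(\infty)}(B,N=j)$. Letting $B$ increase to $\mathbb{R}^m$, we find that
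\[
\PP^{(m)}(N=j)\ge\PP^{(\infty)}(N=j),\qquad m\le j<m+n .
\]
For $j<m$ the two probabilities are equal. With $N':=N-n$, it follows that
\[
\E^{(m)}[N]\ge\E^{(\infty)}\big[N\one(N<m+n)+m\one(N\ge m+n)\big]=\E^{(\infty)}\big[\min\{m,N'\}+n\one(m>N')\big].
\]
Average over $m$ with the geometric law that gives mass $(1-1/n)^k$ to $\{m\ge k\}$. For every integer $N'\ge0$, the last bracket averages to $n-1$. The average of $\tau$ is $n(1-(1-1/n)^n)$. A bound $\E[N]\le c\,\E[\tau]+c'$ thus implies $n-1\le cn(1-(1-1/n)^n)+c'$. Letting $n\to\infty$ gives $c\ge e/(e-1)$.

(iii) Suppose that $\E[N]\le(1+x^2)\E[\tau]+c'$ with $x=0.06$. Take $n=4m$ and $\phi:=\one(N>2m)$. Give $\mu$ a fixed smooth prior with compact support, and let bars denote averaging over it. Define $S$, $S_m$ and $D$ as in the previous subsection, with $n_*=n$. Under $\PP^{(\infty)}$, the identities \eqref{ibp} and \eqref{ids} hold with $\sigma=1$. They give $\bE^{(\infty)}[D^2]\le x^2n+c'$ and, with $\omega:=\bE^{(\infty)}[1-\phi]$,
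\[
\bE^{(\infty)}[DS(1-\phi)]\ge n\omega/2-O(1),\qquad\bE^{(\infty)}[S^2(1-\phi)]\le n\omega/2+O(1).
\]
The Cauchy--Schwarz inequality yields $\omega\le2x^2+o(1)$. By $n\eta=S+D$ and \eqref{ibp},
\begin{equation}\label{last}
\bE^{(\infty)}[\eta\phi S_m]\ge\frac{1-2x^2}4-\frac x2-o(1).
\end{equation}
The event $\{N\ge m\}$ has the same probability under $\PP^{(m)}$ and $\PP^{(\infty)}$. So $\bE^{(m)}[N]\ge m(1-\omega)+m\bE^{(m)}[\phi]$, and the cost bound gives $\bE^{(m)}[\phi]\le3x^2+o(1)$. By \eqref{switch} with $G=\eta\phi$, the left side of \eqref{last} equals $\bE^{(m)}[\eta\phi S_m]$. By H\"older's inequality, this is at most
\[
n^{-1/2}\big(3m^2\,\bE^{(m)}[\phi]\big)^{1/4}\le\sqrt{3x}/2+o(1).
\]
Hence $1-2x^2-2x\le2\sqrt{3x}$, which is false for $x=0.06$. The cost factor is therefore at least $1.0036$.
\end{proof}

\end{document}
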